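# Nonlinear Slicing of Radial Functions: Sorting Gains at Most One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large sums over a radial kernel $F(\|x-y\|)$ on $\mathbb R^d$, $d\ge2$, become cheap if the kernel is an expectation of one-dimensional kernels evaluated at projected points. For linear projections, Rux, Quellmalz and Steidl showed that this forces $F$ to have about $d/2$ derivatives. We ask how much smoothness can be saved by using arbitrary measurable random maps to the real line, together with random weights with bounded second moments. Suppose that $F$ is continuous and that the one-dimensional profile has bounded variation, or only bounded 2-variation. Then, away from the origin, the differences of $F$ with step $h$ and order greater than $(d-1)/2$ are $\mathcal O(h^{(d-1)/2}\log(1/h))$. This exceeds the bound for linear slicing with a bounded profile by one logarithm, and we prove that the order is optimal. Without weights, and with the indicator of an interval as profile, it is attained up to a factor $\log\log(1/h)$. The examples are built from reordered finite Fourier matrices. For profiles of bounded $q$-variation, $2<q<\infty$, the optimal exponent drops to $(d-1)/q$.

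## 1 Introduction

Many kernel methods spend most of their time on sums
$$
\sum_{n=1}^N w_nF(\|x_j-x_n\|),\qquad j=1,\dots,N,
$$
with points $x_n\in\mathbb R^d$. Several fast algorithms write the kernel as an expectation of kernels that are easy to sum. Random Fourier features [15] use kernels of rank one, and hashing methods [2, 15] use random partitions. Slicing [8, 9, 16] uses a profile $f$ with
$$
F(\|x-y\|)=\mathbb E\big[f(|\langle x,\xi\rangle-\langle y,\xi\rangle|)\big],\tag{1}
$$
where $\xi$ is uniform on $\mathbb S^{d-1}$.

Formula (1) does not require positive definiteness, but it does require smoothness. For $d\ge3$, Rux, Quellmalz and Steidl [17, Thm. 2.3] proved under a mild integrability condition on $f$ that $F$ has $\lfloor (d-2)/2\rfloor$ continuous derivatives on $(0,\infty)$. Conversely, $\lfloor d/2\rfloor$ continuous derivatives on $[0,\infty)$ suffice [17, App. E]. Thus a kernel as simple as $(1-r)_+$ cannot be sliced in high dimensions.

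The proof of this restriction rests on an Abel integral, and hence on the linearity of the projections. The summation does not need linearity. If $f$ is a step function, one sorts the projected points and forms partial sums, and this works for every map from $\mathbb R^d$ to $\mathbb R$. One could sort by the distance to a random point, or along a space-filling curve. Nonlinear projections are already used in optimal transport [11].

We study how far the smoothness requirement of [17] can be lowered in this way. We consider representations
$$
F(\|x-y\|)=\mathbb E\big[u(x)\,v(y)\,f(a(x)-b(y))\big],\qquad x,y\in\mathbb R^d,\tag{2}
$$
with arbitrary measurable random maps $a,b$ and random weights $u,v$ whose second moments are at most one. Let $\alpha=(d-1)/2$. The table gives the largest possible size, as $h\to0$, of a difference of $F$ at $r=1$ with step $h$ and fixed order $m>\alpha$. Constant factors are omitted.

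| Slicing | Profile | Largest difference |
|---|---|---|
| linear | bounded by 1 | $h^\alpha$ |
| nonlinear, with weights | $q$-variation norm at most 1, $1\le q\le2$ | $h^\alpha\log\frac1h$ |
| nonlinear, $u=v=1$, $a=b$ | indicator of $[-1,1]$ | between $h^\alpha\log\frac1h/\log\log\frac1h$ and $h^\alpha\log\frac1h$ |
| nonlinear, with weights | $q$-variation norm at most 1, $2<q<\infty$ | between $h^{(d-1)/q}$ and $h^{(d-1)/q}\log\frac1h$ |

The first row is elementary, and the others are our results. For $q\le2$, no choice of maps saves any of the $\lfloor(d-2)/2\rfloor$ derivatives. Nevertheless, linear projections are not optimal in any dimension $d\geq 2$.

The upper bounds adapt the Rademacher–Menshov argument for the triangular truncation of matrices, see [12] and, for the 2-variation, [13]. Related obstructions to describing geometric relations by comparisons are known in communication complexity [3] and for Schur multipliers [14]. The main work lies in the lower bounds. Their closest predecessor is Karagulyan's work on rearranged trigonometric series [10], see Remark 4.3. We know of no earlier treatment of the smoothness of radial functions satisfying (2).

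The paper is organized as follows. Section 2 defines nonlinear slicing and gives examples. Section 3 contains the upper bounds, including derivative bounds that do not depend on the dimension. In Section 4 we construct the slicings that gain the logarithm, and Section 5 states what remains open. Two technical proofs are given in the appendix.

## 2 Linear and Nonlinear Slicing

Fix $d\ge2$, put $\alpha=(d-1)/2$, and fix an integer $m>\alpha$. Unless stated otherwise, the constants $c,C>0$ and those in $\mathcal O$-terms depend only on $d$, $m$ and the exponent $q$ below. For $0<h\le\frac12$, let
$$
D_hF:=\sum_{j=0}^m(-1)^{m-j}\binom mjF(1+jh).
$$
We write $e(t)=\exp(2\pi\mathrm it)$ and $\hat K(\xi)=\int K(z)e(-\langle z,\xi\rangle)\,dz$.

Let $\Omega_d(t)=\mathbb E[e(t\xi_1)]$ for $\xi$ uniform on $\mathbb S^{d-1}$. By the classical asymptotics of Bessel functions, there is $\gamma_d>0$ with
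$$
\Omega_d(t)=\gamma_d\,t^{-\alpha}\cos\big(2\pi(t-\tfrac\alpha4)\big)+\mathcal O(t^{-\alpha-1}),\qquad t\to\infty,\tag{3}
$$
and each derivative of $\Omega_d$ is $\mathcal O((1+t)^{-\alpha})$. Consequently,
$$
|D_h[\Omega_d(\rho\,\cdot)]|\le C(1+\rho)^{-\alpha}\min\{1,h\rho\}^m\le Ch^\alpha\qquad\text{for all }\rho\ge0.\tag{4}
$$

The following standard estimate is our benchmark.

**Lemma 2.1.** *If (1) holds with a locally bounded $f$, then $|D_hF|\le Ch^\alpha\sup_{[0,m+1]}|f|$. If $F(\|\cdot\|)$ is continuous and positive definite on $\mathbb R^d$, then $|D_hF|\le Ch^\alpha F(0)$.*

*Proof.* By [17, Thm. 2.1], formula (1) means $F(r)=\int_0^\infty f(t)g(r,t)\,dt$ with $g(r,t)=c_d\,r^{2-d}(r^2-t^2)_+^{\alpha-1}$. The range $t>1-h$ contributes $\mathcal O(h^\alpha\sup|f|)$ to each $F(1+jh)$. For $t\le1-h$ we have $|D_h[g(\cdot,t)]|\le Ch^m(1-t)^{\alpha-1-m}$, and the integral of this bound is $\mathcal O(h^\alpha)$.

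In the positive definite case, $F=\int\Omega_d(\rho\,\cdot)\,d\nu(\rho)$ for a positive measure $\nu$ of mass $F(0)$, see [18]. Now apply (4). ∎

By (3), the order $h^\alpha$ is attained for $f(t)=\cos(2\pi\rho t)$ with $\rho\in\frac\alpha4+\mathbb Z$ closest to $1/(2h)$.

For $1\le q<\infty$ and $f\colon\mathbb R\to\mathbb C$, let
$$
\|f\|_{V_q}:=\max\Big\{\sup|f|,\ \sup_{t_0<\dots<t_n}\Big(\sum_{j=1}^n|f(t_j)-f(t_{j-1})|^q\Big)^{1/q}\Big\}.
$$
We denote by $\mathcal N_q^d$ the set of all $F\colon[0,\infty)\to\mathbb R$ that are continuous on $(0,\infty)$ and satisfy (2) with jointly measurable random functions $a,b\colon\mathbb R^d\to\mathbb R$, $u,v\colon\mathbb R^d\to\mathbb C$ and $f\colon\mathbb R\to\mathbb C$ such that
$$
\sup_x\mathbb E|u(x)|^2\le1,\qquad\sup_y\mathbb E|v(y)|^2\le1,\qquad\|f\|_{V_q}\le1\ \text{ almost surely}.
$$
No independence or invariance is assumed. The sets $\mathcal N_q^d$ increase with $q$, decrease with $d$, and are invariant under dilations of the argument. Their elements are bounded by one. The case $q=1$ corresponds to sorting, since a function of bounded variation is a superposition of steps.

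We call a continuous $F$ a *window function* if there is a jointly measurable random map $a\colon\mathbb R^d\to\mathbb R$ with
$$
F(\|x-y\|)=\mathbb P\big(|a(x)-a(y)|\le1\big)\qquad\text{for all }x,y\in\mathbb R^d.
$$
In this case $F/2\in\mathcal N_1^d$.

**Example 2.2.** i) Up to a constant factor, $\mathcal N_1^d$ contains the continuous radial kernels obtained by linear slicing with a profile of bounded variation, by random Fourier features ($f=1$), and by hashing ($f=\mathbf 1_{\{0\}}$).

ii) The ellipsoid $\{z:\|x-z\|+\|y-z\|\le1\}$ has volume $c\,(1-\|x-y\|^2)_+^\alpha$. Enumerate a uniformly shifted copy of $4\mathbb Z^d$ as $z_1,z_2,\dots$. If $\|x-z_j\|\le1$, put
$$
u(x)=v(x)=1,\qquad a(x)=10j+\|x-z_j\|,\qquad b(x)=10j-\|x-z_j\|.
$$
Elsewhere let all four functions vanish. With $f=\mathbf 1_{[0,1]}$, we see that a multiple of the Bochner–Riesz function $(1-r^2)_+^\alpha$ lies in $\mathcal N_1^d$.

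Since $\mathbb E\,\xi_1^{2j}=(\frac12)_j/(\frac d2)_j$, its linear profile on $[0,1)$ is ${}_2F_1(-\alpha,\frac d2;\frac12;t^2)$. For even $d$, this profile has a logarithmic singularity at $t=1$.

## 3 Smoothness of Nonlinearly Sliced Functions

Our upper bounds come from the following estimate against test functions.

**Lemma 3.1.** *Let $2\le q<\infty$ and $F\in\mathcal N_q^d$. Let $K$ be a bounded measurable function supported in a centered ball $X\subset\mathbb R^d$. Then, for every integer $J\ge0$,*
$$
\Big|\int F(\|z\|)K(z)\,dz\Big|\le2^d\Big((J+1)\,\|K\|_1^{1-2/q}\,\|\hat K\|_\infty^{2/q}+2^{-J/q}\,|X|\,\|K\|_\infty\Big).
$$

*Proof.* Let $Y=2X$. By Fubini's theorem, $|X|\int F(\|z\|)K(z)\,dz=\mathbb E[T]$, where
$$
T=\int_X\int_YK(x-y)\,u(x)v(y)\,f(a(x)-b(y))\,dy\,dx.
$$
We fix the random functions and write $\|u\|$ and $\|v\|$ for the norms in $L^2(X)$ and $L^2(Y)$.

Let $\tau$ be the quantile function of $b$ under the uniform distribution on $Y$. There is a uniformly distributed $p\colon Y\to(0,1)$ with $b=\tau\circ p$ almost everywhere. It is obtained by composing $b$ with its distribution function and spreading each level set of positive measure uniformly over the corresponding jump. Since $\tau$ is monotone, $G_x(p):=f(a(x)-\tau(p))$ has $V_q$-norm at most one on $(0,1)$.

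Let $p_l$ be the midpoint of the dyadic interval of length $2^{-l}$ containing $p$. Then
$$
G_x(p)=G_x(p_0)+\sum_{l=1}^J\big(G_x(p_l)-G_x(p_{l-1})\big)+\big(G_x(p)-G_x(p_J)\big).\tag{5}
$$
The term of level $l\in\{0,\dots,J\}$ takes a constant value $c_I(x)$ on each dyadic interval $I$ of length $2^{-l}$. We have $\sum_I|c_I(x)|^q\le1$, because for $l\ge1$ these values are increments of $G_x$ over non-overlapping intervals.

Put $v_I=v\,\mathbf 1_{\{y\in Y:\,p(y)\in I\}}$. By Hölder's inequality,
$$
\Big|\sum_Ic_I(x)\,(K*v_I)(x)\Big|\le\Big(\sum_I|K*v_I|(x)\Big)^{1-2/q}\Big(\sum_I|K*v_I|^2(x)\Big)^{1/q}.
$$
The $v_I$ have disjoint supports, so that
$$
\Big\|\sum_I|K*v_I|\Big\|_2\le\|K\|_1\|v\|,\qquad\sum_I\|K*v_I\|_2^2\le\|\hat K\|_\infty^2\|v\|^2.
$$
By Hölder's inequality in $x$, each level therefore contributes at most $\|K\|_1^{1-2/q}\|\hat K\|_\infty^{2/q}\|u\|\|v\|$ to $|T|$.

The last term in (5) satisfies $\int_0^1|G_x(p)-G_x(p_J)|^q\,dp\le2^{-J}$. As a function of $y$, it thus has $L^2(Y)$-norm at most $2^{-J/q}|Y|^{1/2}$. Its contribution to $|T|$ is at most $2^{-J/q}(|X||Y|)^{1/2}\|K\|_\infty\|u\|\|v\|$.

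The assertion follows from $\mathbb E[\|u\|\|v\|]\le(|X||Y|)^{1/2}=2^{d/2}|X|$. ∎

**Theorem 3.2.** *Let $d\ge2$, $1\le q<\infty$ and $s=(d-1)/\max\{2,q\}$. Every $F\in\mathcal N_q^d$ satisfies*
$$
|D_hF|\le C\,h^s\log(1/h),\qquad0<h\le\tfrac12.
$$
*Moreover, $F$ has continuous derivatives of all orders less than $s$ on $(0,\infty)$. In particular, for $q\le2$ it is $\lfloor(d-2)/2\rfloor$ times continuously differentiable there.*

*Proof.* We may assume $q\ge2$. We have $D_hF=\int F(\|z\|)\,d\mu(z)$, where $\mu$ is the corresponding combination of the uniform probability measures on the spheres of radii $1+jh$. Its Fourier transform is bounded by (4) with $\rho=\|\xi\|$.

Choose a smooth $\eta$ supported in the unit ball with $\hat\eta(\xi)=1+\mathcal O(\|\xi\|^d)$. Set $\eta_j=2^{jd}\eta(2^j\cdot)$ and
$$
K_0=\mu*\eta,\qquad K_j=\mu*(\eta_j-\eta_{j-1}),\qquad\varepsilon_j=\min\{1,2^jh\}^m.
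$$
All $K_j$ are supported in the ball of radius $m+2$. Since $F$ is bounded and continuous on $(0,\infty)$,
$$
D_hF=\sum_{j\ge0}\int F(\|z\|)K_j(z)\,dz.
$$

Convolution with $\mu$ is an average of translated $m$-th differences with step length $h$. Hence $\|K_j\|_1\le C\varepsilon_j$ and $\|K_j\|_\infty\le C2^{jd}\varepsilon_j$. For $j\ge1$ we have
$$
|\hat\eta_j(\xi)-\hat\eta_{j-1}(\xi)|\le C\min\{(2^{-j}\rho)^d,(2^{-j}\rho)^{-m}\}.
$$
Together with (4), this gives $\|\hat K_j\|_\infty\le C2^{-j\alpha}\varepsilon_j$. The same bound holds for $j=0$ by the decay of $\hat\eta$.

Lemma 3.1 with $J=\lceil2qdj\rceil$ now yields
$$
|D_hF|\le C\sum_{j\ge0}(j+1)\,2^{-js}\min\{1,2^jh\}^m\le Ch^s\log(1/h),
$$
where we used $0<s<m$.

By dilation invariance, the $m$-th differences of $F$ are $\mathcal O(h^{s'})$ for every $s'<s$, uniformly on compact subsets of $(0,\infty)$. A continuous function with this property has continuous derivatives of all orders less than $s'$, see [6, Chaps. 2 and 6]. ∎

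The constant in Theorem 3.2 depends on $d$. Since slicing is meant for high dimensions, we add a bound that does not. It is proved in Appendix A.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that, for $n\ge1$, $d\ge2n+3$ and $F\in\mathcal N_2^d$,*
$$
\Big|\Big(r\frac{d}{dr}\Big)^nF(r)\Big|\le C_0^n\,n!\qquad\text{for all }r>0.
$$
*Consequently, if there is $M\ge1$ with $M^{-d}F\in\mathcal N_2^d$ for all $d$, then $F$ is real analytic on $(0,\infty)$.*

Thus a fixed nonzero continuous function with compact support, however smooth, cannot be sliced in all dimensions with profiles whose $V_2$-norms grow at most exponentially.

For $q>2$, the smaller exponent in Theorem 3.2 cannot be improved. In particular, some restriction on the profile beyond boundedness is needed.

**Proposition 3.4.** *For $2<q<\infty$ and $0<h\le\frac12$, there is $F\in\mathcal N_q^d$ with $|D_hF|\ge c\,h^{(d-1)/q}$.*

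*Proof.* Let $\delta=h/(2\sqrt d)$ and $n(x)=\lfloor Ox/\delta+\theta\rfloor\in\mathbb Z^d$, where $O\in\mathrm O(d)$ and $\theta\in[0,1)^d$ are independent and uniform. Choose $\beta\in\mathbb R^d$ with rationally independent coordinates, and put $a(x)=\langle\beta,n(x)\rangle$.

The set $\Gamma=\{z\in\mathbb Z^d:|\delta\|z\|-1|\le h/2\}$ has at most $Ch^{1-d}$ elements. Hence the indicator $f$ of $\{\langle\beta,z\rangle:z\in\Gamma\}$ satisfies $\|f\|_{V_q}\le Ch^{-(d-1)/q}$.

The mean of $f(a(x)-a(y))$ over $\theta$ is the multilinear interpolant of $\mathbf 1_\Gamma$ at $O(x-y)/\delta$. The full expectation is therefore a continuous function $F(\|x-y\|)$. Since $\delta\|n(x)-n(y)\|$ differs from $\|x-y\|$ by less than $h/2$, we have $F(1)=1$ and $F(r)=0$ for $r\ge1+h$. Thus $|D_hF|=1$, and it remains to divide by $\|f\|_{V_q}$. ∎

## 4 Gaining the Logarithm

We now show that the logarithm in Theorem 3.2 is needed for $q\le2$. We first treat a finite problem and then transfer it to $\mathbb R^d$.

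### 4.1 Reordered Fourier Matrices

For integers $Q\ge2$ and $L\ge1$, let $S=\mathbb Z_Q^L\times\mathbb Z_Q^L$, with elements $s=(s',s'')$. Norms of functions on $S$ refer to the uniform probability measure. For $\kappa\colon S\times S\to\mathbb C$, define
$$
\Lambda(\kappa):=Q^{-3L}\sum_{s,t\in S}e\Big(\frac{\langle s',t''\rangle+\langle s'',t'\rangle}Q\Big)\kappa(s,t).
$$
The normalized Fourier matrix is unitary, so $|\Lambda(U\otimes V)|\le\|U\|_2\|V\|_2$. We look for large values on *comparison kernels*
$$
\kappa(s,t)=U(s)V(t)\operatorname{sign}(A(s)-B(t)),\qquad\|U\|_2,\|V\|_2\le1,\tag{6}
$$
where $A,B\colon S\to\mathbb R$ and $\operatorname{sign}0=0$.

**Lemma 4.1.** *Let $Q\ge\max\{L,3\}$ be prime. There is a comparison kernel with $|U|,|V|\le1$ and $|\Lambda(\kappa)|\ge L/72$.*

*Proof.* Let $U(s)=0$ if some $s'_l$ vanishes, and $V(t)=0$ if some $t'_l$ vanishes. Otherwise define the slopes $x_l,y_l\in\{0,\dots,Q-1\}$ by $s''_l=x_ls'_l$ and $t''_l=-y_lt'_l$, and put
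$$
U(s)=\prod_{l=1}^Le\Big(\frac{x_l}Q\Big),\quad V(t)=\prod_{l=1}^Le\Big(-\frac{y_l}Q\Big),\quad A(s)=\sum_{l=1}^L\frac{x_l}{Q^l},\quad B(t)=\sum_{l=1}^L\frac{y_l}{Q^l}.
$$
The comparison is lexicographic:
$$
\operatorname{sign}(A-B)=\sum_{l=1}^L\operatorname{sign}(x_l-y_l)\prod_{j<l}\mathbf 1_{x_j=y_j}.
$$
For each summand, $\Lambda$ factors over the coordinates. In one coordinate we have $s't''+s''t'=s't'(x-y)$ and
$$
\sum_{s',t'\ne0}e\big(s't'(x-y)/Q\big)=(Q-1)(Q\,\mathbf 1_{x=y}-1).
$$
With $\gamma=1-1/Q$, a coordinate carrying a function $g(x,y)$ thus gives the factor
$$
\frac\gamma{Q^2}\sum_{x,y=0}^{Q-1}g(x,y)\,e\Big(\frac{x-y}Q\Big)(Q\,\mathbf 1_{x=y}-1).
$$
This equals $\gamma$ for $g=1$ and $\gamma^2$ for $g=\mathbf 1_{x=y}$. For $g=\operatorname{sign}(x-y)$, it equals
$$
-\frac{2\mathrm i\gamma}{Q^2}\sum_{z=1}^{Q-1}(Q-z)\sin\frac{2\pi z}Q=-\frac{\mathrm i\gamma}Q\cot\frac\pi Q.
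$$
Therefore
$$
\Lambda(\kappa)=-\frac{\mathrm i}{Q}\cot\frac\pi Q\,\sum_{l=1}^L\gamma^{L+l-1}.
$$
Finally, $Q^{-1}\cot(\pi/Q)\ge\frac16$ and $\gamma^{2L}\ge\gamma^{2Q}\ge(2/3)^6\ge\frac1{12}$. ∎

For $Q\approx L$, this value is of order $\log|S|/\log\log|S|$. With weights that are bounded only in mean square, we reach $\log|S|$.

**Lemma 4.2.** *Let $n\ge1$, $L=1$ and $Q=3^{2n-1}$. There is a comparison kernel with $|\Lambda(\kappa)|\ge n/8$.*

*Proof.* Let $\chi$ be the nontrivial Dirichlet character modulo 3. For $0\le j<n$, consider the points
$$
s=(3^j\sigma,\,3^j\sigma x),\qquad\sigma\in\mathbb Z_Q^\times,\ x\in\mathbb Z_Q.
$$
There are $\frac23Q^29^{-j}$ such points, all with the same number of representations. Each of them determines $\sigma$ and $x$ modulo $3^n$. With the ternary expansion $x=\sum_lx_l3^l$, put
$$
U(s)=n^{-1/2}\,3^j\chi(\sigma),\qquad A(s)=\sum_{l=0}^{n-1}x_l3^{-l}.
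$$
Define $V$ and $B$ in the same way at the points $t=(3^k\tau,-3^k\tau y)$ with $0\le k<n$. Let $U$ and $V$ vanish elsewhere. Then $\|U\|_2^2=\|V\|_2^2=\frac23$.

Write $r=2n-1-j-k\geq 1$ and $z=\sigma\tau$. We obtain
$$
\Lambda(\kappa)=\frac4{9n}\sum_{j,k=0}^{n-1}3^r\,\mathbb E\Big[\chi(z)\,e\Big(\frac{z(x-y)}{3^r}\Big)\operatorname{sign}(A-B)\Big],
$$
where $z\in\mathbb Z_Q^\times$ and $x,y\in\mathbb Z_Q$ are independent and uniform. The substitution $z\mapsto z+3$ shows that the mean over $z$ vanishes unless $3^{r-1}$ divides $x-y$. In that case, the mean of $\chi(z)e(z(x-y)/3^r)$ is $\frac{\mathrm i\sqrt3}2\chi(x_{r-1}-y_{r-1})$.

For $r>n$, the divisibility forces $A=B$, and the term vanishes. For $r\le n$, it has probability $3^{1-r}$. Conditionally on it, $\chi(x_{r-1}-y_{r-1})\operatorname{sign}(A-B)$ has mean $(4-2)/9$. Hence each of the $n(n+1)/2$ terms with $r\le n$ equals $\mathrm i/\sqrt3$, and $\Lambda(\kappa)=2\mathrm i(n+1)/(9\sqrt3)$. ∎

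**Remark 4.3** (Rearranged Fourier series). Bounding $\Lambda$ on comparison kernels is a finite form of bounding the maximal partial sum of a rearranged Fourier series. For $N$ trigonometric functions, Karagulyan [10] obtained a lower bound of order $\log N$ in $L^2$ and of order $\sqrt{\log N}$ in weak $L^2$. The first bound uses Demeter's example for directional Hilbert transforms [5], and Lemma 4.2 is a 3-adic version of that idea. Its large weights make it unsuitable for window functions, which is why we need Lemma 4.1. There we use that the Fourier transform maps lines through the origin to lines, as in Dillon's construction of difference sets [7].

### 4.2 From Matrices to Radial Functions

Let $\mathbb T=\mathbb R/\mathbb Z$. A *torus field* is a random map
$$
Z(x)=\Theta+Wx\in\mathbb T^n,\qquad x\in\mathbb R^d,
$$
where $\Theta$ is uniform and $W$ is an independent random $n\times d$ matrix whose law is invariant under right multiplication by $\mathrm O(d)$. The law of $(Z(x),Z(y))$ depends only on $\|x-y\|$. Translations are continuous in $L^2(\mathbb T^n)$, so $\mathbb E[\varphi(Z(x))\psi(Z(y))]$ is a continuous function of $\|x-y\|$ for all bounded Borel functions $\varphi,\psi$.

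**Proposition 4.4.** *Let $\kappa$ be a comparison kernel (6), and let $0<h\le(LQ)^{-80L}$. There are a torus field $Z$ and Borel functions $u,v,a,b$ on its torus with the following properties.*

i) *The functions $a,b$ take finitely many real values, and $uv=0$. Moreover, $\|u\|_p\le\|U\|_p$ and $\|v\|_p\le\|V\|_p$ for $p\in\{2,\infty\}$.*

ii) *The continuous complex function $F$ given by*
$$
F(\|x-y\|)=\mathbb E\Big[u(Z(x))\,v(Z(y))\operatorname{sign}\big(a(Z(x))-b(Z(y))\big)\Big]
$$
*satisfies $|D_hF|\ge(c\,|\Lambda(\kappa)|-C)\,h^\alpha$.*

The proof is given in Appendix B. It rests on the following observation. By (3), the spherical mean acts on a plane wave with frequency $(\lambda,\omega,0,\dots,0)$ through the phase
$$
\sqrt{\lambda^2+\omega^2}\approx\lambda+\frac{\omega^2}{2\lambda}.
$$
On a suitable lattice of frequencies $\omega$, this quadratic phase produces a finite Fourier matrix. In optics this is the Talbot effect [1]. We use it on $2L$ widely separated scales at once and discard small cross terms, as in the approximate Fourier transform [4].

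Our main result follows.

**Theorem 4.5.** *Let $d\ge2$ and let $m>(d-1)/2$ be an integer. There are $c,h_0>0$ such that the following holds for every $0<h\le h_0$.*

i) *There is $F\in\mathcal N_1^d$ with $|D_hF|\ge c\,h^{(d-1)/2}\log(1/h)$. Hence, for $1\le q\le2$,*
$$
c\,h^{(d-1)/2}\log\frac1h\le\sup_{F\in\mathcal N_q^d}|D_hF|\le C\,h^{(d-1)/2}\log\frac1h.
$$

ii) *There is a window function $F$ with*
$$
|D_hF|\ge c\,h^{(d-1)/2}\,\frac{\log(1/h)}{\log\log(1/h)}.
$$

*Proof.* i) Take the largest $n$ with $3^{80(2n-1)}\le1/h$. Lemma 4.2 and Proposition 4.4 give a complex function $F$ with $|D_hF|\ge ch^\alpha\log(1/h)$. After multiplying $u$ by a unimodular constant, we may assume that $D_hF$ is real. Choosing between $(u,v)$ and $(\bar u,\bar v)$ by a fair coin represents $\operatorname{Re}F$. Since $\|\operatorname{sign}\|_{V_1}=2$, we have $\frac12\operatorname{Re}F\in\mathcal N_1^d$. The upper bound is Theorem 3.2.

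ii) Take the largest $L$ with $(2L^2)^{80L}\le1/h$, and a prime $Q\in[L,2L]$. Then $L\ge c\log(1/h)/\log\log(1/h)$. Lemma 4.1 and Proposition 4.4 give a function $F_0$ with $|D_hF_0|\ge cLh^\alpha$ and weights $|u|,|v|\le1$.

To remove the weights, we write
$$
u=\sum_{\iota\in\{\pm1,\pm\mathrm i\}}\iota\int_0^1\mathbf 1_{\{\operatorname{Re}(\bar\iota u)>t\}}\,dt,
$$
and likewise for $v$. We also use $\operatorname{sign}(a-b)=\mathbf 1_{a\ge b}-\mathbf 1_{a\le b}$. After possibly negating both $a$ and $b$, we find level sets $E_1$ of $u$ and $E_2$ of $v$ such that
$$
G(\|x-y\|):=\mathbb P\big(Z(x)\in E_1,\ Z(y)\in E_2,\ a(Z(x))\ge b(Z(y))\big)
$$
satisfies $|D_hG|\ge|D_hF_0|/32$. The two sets are disjoint because $uv=0$. Let $E_3$ be the rest of the torus.

A common increasing affine map brings the values of $a$ and $b$ into $[0,1]$. Define
$$
a^*=a\ \text{ on }E_1,\qquad a^*=1+b\ \text{ on }E_2,\qquad a^*=4\ \text{ on }E_3.
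$$
The window function of the random map $a^*\circ Z$ is
$$
F(\|x-y\|)=2G(\|x-y\|)+\sum_{j=1}^3\mathbb P\big(Z(x)\in E_j,\ Z(y)\in E_j\big).
$$
The last sum is a continuous, radial, positive definite kernel with value one on the diagonal. By Lemma 2.1, it changes $D_hF$ by $\mathcal O(h^\alpha)$ only. This proves the assertion for small $h$. ∎

The functions in Theorem 4.5 depend on $h$. A single function comes arbitrarily close to the rate in ii) along a sequence of steps.

**Corollary 4.6.** *Let $d\ge2$, and let $w(h)>0$ satisfy $w(h)=o\big(\log(1/h)/\log\log(1/h)\big)$ as $h\to0$. There is a window function $F$ with*
$$
\limsup_{h\to0}\frac{|D_hF|}{h^\alpha w(h)}=\infty.
$$
*In particular, some window function has no linear slicing (1) with a locally bounded profile.*

*Proof.* Let $F_n$ be the function from Theorem 4.5 ii) for $h_n=2^{-n}h_0$. On the real space $\ell^1$, the bounded functionals
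$$
(c_j)_j\mapsto\frac{D_{h_n}\big[\sum_jc_jF_j\big]}{h_n^\alpha\,w(h_n)}
$$
have norms tending to infinity. By the uniform boundedness principle, they are unbounded at some $(c_j)_j$. Passing to its positive or negative part and normalizing, we may assume that it is a probability vector. The mixture $\sum_jc_jF_j$ is again a window function. The last assertion follows from Lemma 2.1 with $w=1$. ∎

## 5 Conclusions

The smoothness required for slicing in [17] is not caused by the linearity of the projections. For profiles of bounded 2-variation, arbitrary measurable maps and weights with bounded second moments leave the exponent $(d-1)/2$ unchanged. They enlarge the worst-case differences by exactly one logarithm. The exponent decreases only for profiles of bounded $q$-variation with $q>2$, where it becomes $(d-1)/q$.

Two smaller gaps remain. We do not know whether the factor $\log\log(1/h)$ can be removed for window functions, nor whether a logarithm is needed for $q>2$. Our examples require very small $h$, so they mark the limit of the method and are not proposed for computation.

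## A Proof of Theorem 3.3

All constants in this proof are absolute. Put $p=n+1$. By restricting (2) to a subspace, we may assume $d=2p+1$. By Theorem 3.2, the function $g(t)=F(\exp t)$ has $n$ continuous derivatives. By dilation invariance, it suffices to bound $g^{(n)}(0)$.

The power series of $\Omega_k$ gives the dimension walk
$$
r\,\Omega_k'(r)=(k-2)\big(\Omega_{k-2}(r)-\Omega_k(r)\big),\qquad k\ge3.
$$
Since $|\Omega_k|\le1$, applying it $p$ times yields
$$
\Big|\Big(r\frac d{dr}\Big)^p\Omega_d(r)\Big|\le(2d)^p.\tag{7}
$$

Let $\eta$ be the density of the mean of $p+1$ independent uniform variables on $[-1,1]$. Then $\eta\in\mathcal C^n$ and $\|\eta^{(n)}\|_\infty\le(p+1)^p$. Put $\eta_j=2^j\eta(2^j\cdot)$. For $j\geq1$, let $\varphi_j$ be the compactly supported antiderivative of $\eta_j-\eta_{j-1}$. It is supported in $[-1,1]$ and satisfies
$$
\|\varphi_j\|_1\le2^{2-j},\qquad\|\varphi_j^{(p)}\|_\infty\le2^{jp+1}(p+1)^p.
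$$
Moreover,
$$
(-1)^ng^{(n)}(0)=\int g\,\eta^{(n)}+\sum_{j\ge1}\int g\,\varphi_j^{(p)}.
$$
The first term has modulus at most $2(p+1)^p$.

The $j$-th term of the sum equals $\int F(\|z\|)K_j(z)\,dz$ with
$$
K_j(z)=\frac{\varphi_j^{(p)}(\log\|z\|)}{|\mathbb S^{d-1}|\,\|z\|^d}.
$$
For the ball $X$ of radius $\exp(1)$, we have $|X|\,\|K_j\|_\infty\le\exp(2d)\|\varphi_j^{(p)}\|_\infty$. Further,
$$
\hat K_j(\xi)=\int\varphi_j^{(p)}(t)\,\Omega_d(\|\xi\|\exp t)\,dt,
$$
so integration by parts and (7) give $\|\hat K_j\|_\infty\le2^{2-j}(2d)^p$.

Lemma 3.1 with $q=2$ and $J=2j(p+1)$ bounds the $j$-th term by $(Cp)^p\,j\,2^{-j}$. Summing over $j$ gives $|g^{(n)}(0)|\le C_0^n\,n!$.

If $M^{-d}F\in\mathcal N_2^d$ for all $d$, then $\|g^{(n)}\|_\infty\le M^{2n+3}C_0^n\,n!$ for all $n\geq 1$. Hence $g$ is real analytic. ∎

## B Proof of Proposition 4.4

Set $P=LQ$, $M=P^4$ and $R=2P^{12}$. We index the coordinates of $\mathbb T^{2L}$, $\mathbb Z^{2L}$ and $S$ by $j=\pm1,\dots,\pm L$, and write $k'=(k_1,\dots,k_L)$ and $k''=(k_{-1},\dots,k_{-L})$.

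**1. The field.** Let $\lambda\in[\frac1{2h},\frac1{2h}+1)$, and define $\omega\in\mathbb R^{2L}$ by $\omega_j=(\lambda/Q)^{1/2}R^j$. Let $(\xi,\zeta)$ be a uniformly distributed orthonormal pair in $\mathbb R^d$, and consider the torus field
$$
Z(x)=\big(\theta_0+\lambda\langle x,\xi\rangle,\ \theta+\langle x,\zeta\rangle\,\omega\big)\in\mathbb T\times\mathbb T^{2L}.
$$
For $\theta\in\mathbb T^{2L}$, let $s=s(\theta)=(\lfloor Q\theta_j\rfloor)_j\in S$. For $U\colon S\to\mathbb C$, put $\tilde U(\theta)=e(\langle s',s''\rangle/Q)\,U(s)$. On $\mathbb T\times\mathbb T^{2L}$ we take
$$
u=e(\theta_0)\,\tilde U(\theta),\qquad v=e(-\theta_0)\,\tilde V(\theta),\qquad a=A(s(\theta)),\qquad b=B(s(\theta)).
$$
The function in ii) then becomes
$$
F_{\lambda,\kappa}(\|x-y\|)=\mathbb E\Big[e(\lambda\langle x-y,\xi\rangle)\,e\Big(\frac{\langle s',s''\rangle+\langle t',t''\rangle}Q\Big)\kappa(s,t)\Big],
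$$
where $s=s(\theta+\langle x,\zeta\rangle\omega)$ and $t=s(\theta+\langle y,\zeta\rangle\omega)$. This expression is defined for every $\kappa\colon S\times S\to\mathbb C$ and is linear in $\kappa$. The condition $uv=0$ will be arranged in step 5.

**2. Kernels of rank one.** Let $\kappa=U\otimes V$. Let $c_k$ be the product of the $k$-th Fourier coefficient of $\tilde U$ and the $(-k)$-th Fourier coefficient of $\tilde V$. Then $\sum_k|c_k|\le\|U\|_2\|V\|_2$ and
$$
\int\tilde U(\theta+z)\,\tilde V(\theta)\,d\theta=\sum_{k\in\mathbb Z^{2L}}c_k\,e(\langle k,z\rangle)\qquad\text{for all }z\in\mathbb T^{2L}.\tag{8}
$$
Averaging over $(\xi,\zeta)$ gives
$$
F_{\lambda,\kappa}(r)=\sum_kc_k\,\Omega_d(\rho_kr),\qquad\rho_k=\sqrt{\lambda^2+\langle k,\omega\rangle^2}\ge\lambda.\tag{9}
$$

Summing first over $z''$ shows that
$$
e\Big(\frac{\langle k',k''\rangle}Q\Big)=Q^{-L}\sum_{z\in S}e\Big(\frac{\langle k,z\rangle-\langle z',z''\rangle}Q\Big).
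$$
We multiply by $c_k$, sum over $k$, and apply (8) at the points $z/Q$. Since $s(\theta+z/Q)=s(\theta)+z$, the result is
$$
\begin{aligned}
\sum_kc_k\,e\Big(\frac{\langle k',k''\rangle}Q\Big)
&=Q^{-3L}\sum_{s,t\in S}e\Big(\frac{\langle s',s''\rangle+\langle t',t''\rangle-\langle s'-t',s''-t''\rangle}Q\Big)U(s)V(t)\\
&=\Lambda(\kappa).
\end{aligned}\tag{10}
$$

The function $\tilde U$ is constant on cubes of side $1/Q$. The squared modulus of its $k$-th Fourier coefficient is therefore
$$
w(k\bmod Q)\prod_j\operatorname{sinc}^2(k_j/Q),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t},
$$
where $w\ge0$ has sum $\|U\|_2^2$. On each residue class modulo $Q$, the numbers $\operatorname{sinc}^2(l/Q)$ sum to one, and those with $|l|>M$ sum to at most $Q^2/M$. The same applies to $\tilde V$. By the Cauchy–Schwarz inequality,
$$
\sum_{\|k\|_\infty>M}|c_k|\le\frac{2LQ^2}M\,\|U\|_2\|V\|_2\le2P^{-2}\,\|U\|_2\|V\|_2.\tag{11}
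$$

**3. The phases.** Let $\|k\|_\infty\le M$, and put
$$
\delta_k:=\frac{\langle k,\omega\rangle^2}{2\lambda}=\frac1{2Q}\sum_{j,l}k_jk_lR^{j+l}.
$$
The terms with $j+l>0$ are integers, because $2Q$ divides $R$. Those with $j+l=0$ add up to $\langle k',k''\rangle/Q$. The remaining ones add up to at most $L^2M^2/R\le P^{-2}$ in modulus.

Moreover, $0\le\delta_k\le(2LMR^L)^2\le P^{36L}$. The assumption $h\le P^{-80L}$ thus implies
$$
|\rho_k-\lambda-\delta_k|\le\frac{\delta_k^2}{2\lambda}\le P^{-2},\qquad h\rho_k=\tfrac12+\mathcal O(P^{-2}).
$$
Inserting this into (3), with $\gamma=(-2)^m2^\alpha\gamma_d\ne0$, we obtain
$$
D_h[\Omega_d(\rho_k\,\cdot)]=\gamma h^\alpha\Big(\cos2\pi\Big(\lambda-\frac\alpha4+\frac{\langle k',k''\rangle}Q\Big)+\mathcal O(P^{-2})\Big).
$$

Choose $\lambda_1,\lambda_2\in[\frac1{2h},\frac1{2h}+1)$ with $\lambda_1-\frac\alpha4\equiv0$ and $\lambda_2-\frac\alpha4\equiv-\frac14$ modulo 1. The main terms are then the cosine and the sine of $2\pi\langle k',k''\rangle/Q$. For $\|k\|_\infty>M$ we use (4) and (11). With (9) and (10), this gives
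$$
D_hF_{\lambda_1,\kappa}+\mathrm i\,D_hF_{\lambda_2,\kappa}=\gamma h^\alpha\Big(\Lambda(\kappa)+\mathcal O\big(P^{-2}\|U\|_2\|V\|_2\big)\Big).\tag{12}
$$

**4. Comparison kernels.** Now let $\kappa$ be as in (6). Replace the values of $A$ and $B$ by their ranks in the common range, written with $n=\lceil\log_2(2Q^{2L})\rceil\le CP$ binary digits. Then
$$
\mathbf 1_{A(s)>B(t)}=\sum_{l=0}^{n-1}\ \sum_{\beta\in\{0,1\}^l}\mathbf 1_{A(s)\text{ begins with }\beta1}\ \mathbf 1_{B(t)\text{ begins with }\beta0},
$$
and similarly for $A(s)<B(t)$. For fixed $l$, the sets of $s$ are disjoint, and so are the sets of $t$. By the Cauchy–Schwarz inequality,
$$
\kappa=\sum_\nu U_\nu\otimes V_\nu\qquad\text{with}\qquad\sum_\nu\|U_\nu\|_2\|V_\nu\|_2\le2n\le CP.
$$
We sum (12) over $\nu$. For one of the two values of $\lambda$, the function $F_1=F_{\lambda,\kappa}$ satisfies
$$
|D_hF_1|\ge(c\,|\Lambda(\kappa)|-C)\,h^\alpha.
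$$
By (3) and (9), we also have $|F_1(r)|\le CPh^\alpha$ for $r\ge1$.

**5. Disjoint supports.** Append to $Z$ an independent coordinate $\theta_*+\langle x,\xi_*\rangle$, with $\theta_*$ uniform on $\mathbb T$ and $\xi_*$ uniform on $\mathbb S^{d-1}$. In this coordinate, multiply $u$ by the indicator of $[0,\frac12)$ and $v$ by the indicator of $[\frac12,1)$. Now i) holds, and $F_1$ is replaced by $F=gF_1$, where
$$
g(r)=\mathbb E\big[\operatorname{dist}(r\xi_{*,1},\mathbb Z)\big].
$$
The function $g$ is 1-Lipschitz, and $g(1)>0$ depends only on $d$. Hence
$$
D_hF=g(1)\,D_hF_1+\mathcal O(Ph^{1+\alpha}).
$$
Since $Ph\le1$, this proves ii). ∎
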